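# Complete descriptions and exponential facets of the Min-up/Min-down Unit Commitment polytope with equal capacities and constant demand

Claude

*Autonomous unpublished manuscript*

**Abstract** The *Min-up/min-down Unit Commitment Problem* (MUCP) schedules $n$ production units over $T$ periods, subject to a demand and to minimum up and down times. Bendotti, Fouilhoux and Rottner (2018) strengthened its formulation with *up-set* and *interval up-set inequalities*. We determine how far these inequalities go when the units have equal capacities and the same number $D$ of units, $1\le D\le n-1$, is required in every period. The strengthened formulation describes the polytope for every $T$ if and only if $D=n-1$ and no unit's minimum up-time exceeds another unit's minimum down-time. For common minimum times $L$ and $\ell$, this means $D=n-1$ and $L\le\ell$. In one further case, $n=2$ and $L=\ell+1$, we give a complete description whose coefficients are bounded independently of $T$. For every other fixed $(n,D,L,\ell)$, the largest facet coefficient is $2^{\Theta(T)}$. This happens already for two identical units with $L=3$ and $\ell=1$.

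**Keywords** Unit Commitment Problem (UCP) · Min-up/min-down · Polytope · Facet · Coefficient size

## 1 Introduction

A set $\mathcal N=\{1,\dots,n\}$ of production units is operated during periods $1,\dots,T$. Unless the horizon ends first, unit $i$ stays up for at least $L^i\geq 1$ periods after a start-up, and down for at least $\ell^i\geq 1$ periods after a shut-down. In each period, the units that are up must cover the demand. The MUCP asks for a cheapest such plan.

Throughout this article, capacities are equal and the demand is constant. Thus at least $D$ units must be up in each period, where $1\le D\le n-1$, and there are $n-D$ *spare* units. This setting removes the knapsack structure and isolates the interaction between the demand and the minimum times. As in Bendotti et al (2018), there are no initial conditions and $T$ exceeds all minimum times.

Let $x^i_t$ indicate that unit $i$ is up in period $t$. For $t\geq2$, let $u^i_t$ indicate that it starts up. The *plans* are the binary solutions of

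$$\sum_{s=t-L^i+1}^{t}u^i_s\le x^i_t\qquad i\in\mathcal N,\ L^i<t\le T,\tag{1}$$

$$\sum_{s=t-\ell^i+1}^{t}u^i_s\le 1-x^i_{t-\ell^i}\qquad i\in\mathcal N,\ \ell^i<t\le T,\tag{2}$$

$$u^i_t\ge x^i_t-x^i_{t-1},\qquad u^i_t\ge0,\qquad 0\le x^i_t\le1\qquad\text{for all } i,t,\tag{3}$$

$$\sum_{i\in\mathcal N}x^i_t\ge D\qquad 1\le t\le T.\tag{4}$$

Their convex hull $P$ is full-dimensional (Bendotti et al 2018, Theorem 1). Write each facet as $a\cdot(x,u)\ge b$, where $a$ has coprime integer entries. We denote by $\kappa(P)$ the largest value of $\|a\|_\infty$.

For a single unit without demand, Lee et al (2004) describe the convex hull in the $x$ variables, and Rajan and Takriti (2005) show that (1)–(3) describe it in the $(x,u)$ variables. Both descriptions have coefficients in $\{0,\pm1\}$. Richer single-unit models are treated by Queyranne and Wolsey (2017), Pan and Guan (2017), Tian et al (2026) and Elgersma et al (2026). Knueven et al (2018) aggregate identical units by summing their variables, whereas $P$ keeps track of each unit. General 0/1 polytopes can have huge facet coefficients (Alon and Vũ 1997; see Ziegler 2000).

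The closest work is that of Bendotti et al (2018). In our setting, their rank of a set $C\subseteq\mathcal N$ is $\alpha(C)=\max(0,|C|-n+D)$, and their up-set inequalities are $\sum_{j\in C}x^j_t\ge\alpha(C)$. Their interval up-set inequalities are

$$\alpha(C)+\sum_{s=t_0+1}^{t_1}u^i_s\le x^i_{t_1}+\sum_{j\in C\setminus\{i\}}\Big(x^j_{t_0}+\sum_{s=t_0+1}^{t_1}u^j_s\Big),\tag{5}$$

where $i\in C$ and $0\le t_1-t_0\le L^i$. They characterize when (5) is valid, and when it defines a facet of the polytope restricted to $[t_0,t_1]$. We know of no earlier complete description for units coupled by a demand over an arbitrary horizon, and of no earlier fixed fleet shown to have unbounded facet coefficients.

Let $Q$ be the polytope defined by (1)–(4), the up-set inequalities and all valid inequalities (5). We prove two results.

**Theorem 1.** *With equal capacities and constant demand $1\le D\le n-1$, one has $P=Q$ for every $T$ if and only if $D=n-1$ and $L^i\le\ell^j$ for all $i\ne j$.*

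**Theorem 2.** *Suppose in addition that $L^i=L$ and $\ell^i=\ell$ for all $i$. Fix $n,D,L,\ell$ and let $T$ grow.*

*(i) If $D=n-1$ and $L\le\ell$, then $\kappa(P)=1$.*

*(ii) If $n=2$ and $L=\ell+1$, then $\kappa(P)\le8\ell+4$.*

*(iii) In all other cases, $\kappa(P)=2^{\Theta(T)}$.*

*In cases (ii) and (iii), some facet involves two periods that are $\Omega(T)$ apart.*

Thus in case (i) the interval up-set inequalities cannot be improved. In case (iii), no family of inequalities with subexponential integer coefficients can complete them.

Section 2 gives two general tools. Section 3 contains the complete descriptions. Section 4 establishes the exponential lower bounds and concludes the proofs.

## 2 Polyhedral preliminaries

An *outage* is a maximal run of periods in which a unit is down. The variable $w^i_t=u^i_t+x^i_{t-1}-x^i_t$ indicates a shut-down, and

$$x^i_t=x^i_1+\sum_{s=2}^t(u^i_s-w^i_s).\tag{6}$$

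The four possible transitions of unit $i$ from $t-1$ to $t$ have indicators $u^i_t$, $w^i_t$, $x^i_t-u^i_t$ and $1-x^i_{t-1}-u^i_t$. These are affine and nonnegative on $P$, so forbidding transitions defines a face. So does fixing a status, or requiring equality in (4).

In particular, we obtain a face by cutting the horizon into *slots* of a given length and forbidding switches inside slots. The last slot absorbs any leftover periods.

**Lemma 1.** *For fixed $n$ and fixed minimum times, a facet whose variables lie within $\tau$ consecutive periods has coefficients at most $2^{O(\tau)}$. In particular, $\kappa(P)\le2^{O(T)}$.*

*Proof* A plan on a subinterval extends to the whole horizon by keeping its first and last statuses. The inequality therefore defines a facet of the polytope on at most $\tau+1$ periods, which is a projection of $P$. So it suffices to prove the last assertion.

Plans are the source–sink paths of an acyclic digraph with $O(T)$ nodes. A node records a period, the status of each unit, and how long the unit must still keep that status. Each arc determines the variables of one period.

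An inequality $a\cdot(x,u)\ge b$ is valid if and only if there are node potentials that increase along each arc by at most its $a$-cost, and from source to sink by at least $b$. This is a homogeneous system in $O(T)$ unknowns. Each row has at most $2n+2$ nonzero entries, all equal to $\pm1$. By Cramer's rule and Hadamard's inequality, its solution cone is generated by integer vectors with entries at most $2^{O(T)}$ in absolute value.

A facet is an extreme ray of the cone of valid inequalities. It is therefore spanned by the projection of one of these generators. □

The next lemma projects a flow formulation by means of Hall-type conditions, in the manner of Balas and Pulleyblank (1983).

**Lemma 2.** *Consider an acyclic digraph with nonnegative node masses. Some nodes without entering arcs are called initial, and have total mass 1. The mass vector is a convex combination of incidence vectors of paths starting at initial nodes if and only if every set of non-initial nodes has mass at most that of its set of predecessors.*

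*Proof* Each path satisfies the condition. Conversely, the condition is that of the supply–demand theorem of Gale (1957). It yields arc flows such that each non-initial node receives exactly its mass and each node sends at most its mass. Send the remainders to a new sink and decompose the resulting unit flow into paths. □

## 3 Complete descriptions

### 3.1 Interval up-set inequalities with one spare unit

Let $D=n-1$. Given a point satisfying (3) and (4), we define a digraph $G$ with masses.

The initial nodes are "all up", of mass $\sum_jx^j_1-(n-1)$, and "$i$ down", of mass $1-x^i_1$. For $t\ge2$ there are nodes $\mathrm{on}(i,t)$ and $\mathrm{off}(i,t)$, of masses $u^i_t$ and $w^i_t$. Their predecessors are:

- for $\mathrm{on}(i,t)$: "$i$ down", and $\mathrm{off}(i,s)$ with $s\le t-\ell^i$;
- for $\mathrm{off}(i,t)$: "all up", $\mathrm{on}(i,s)$ with $s\le t-L^i$, and $\mathrm{on}(j,s)$ with $j\ne i$ and $s\le t$.

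By (6), the masses determine the point. Every plan gives a path, obtained by listing its initial state and its switches in order.

Conversely, a path from an initial node gives a binary vector that meets the demand and the minimum down-times. It can violate the minimum up-time of a unit only on an up-run that contains a whole outage of another unit.

**Lemma 3.** *Every path of $G$ from an initial node satisfies (5) with $C=\mathcal N$. Every point satisfying (2)–(4) and these inequalities is a convex combination of such paths.*

*Proof* For $0\le t_1-t_0\le L^i$, put

$$R=\{\mathrm{off}(i,s):s\le t_1\}\cup\{\mathrm{off}(j,s):j\ne i,\ s\le t_0\},$$

$$R'=\{\text{all up}\}\cup\{\mathrm{on}(i,s):s\le t_0\}\cup\{\mathrm{on}(j,s):j\ne i,\ s\le t_1\}.$$

By (6), inequality (5) with $C=\mathcal N$ says that $R$ has mass at most that of $R'$. All predecessors of $R$ lie in $R'$, which proves the first claim.

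For the second claim we check the condition of Lemma 2. The off-nodes, and the on-nodes of each unit, have disjoint sets of predecessors. They can thus be treated separately.

For a set of on-nodes of unit $i$ with latest time $t$, put $t'=\max(1,t-\ell^i)$. By (6), it suffices that $\sum_{s=t'+1}^tu^i_s\le1-x^i_{t'}$. This follows from (2) and $u\ge0$.

For a set of off-nodes, let $\mathrm{off}(i,t_1)$ be a latest one. Let $t'$ be the latest time of a member belonging to another unit, or $t'=1$ if there is none. With $t_0=\max(t',t_1-L^i)$, the set is contained in $R$ and its predecessors include $R'$. So (5) gives the condition. □

**Theorem 3.** *Let $D=n-1$. If $L^i\le\ell^j$ for all $i\neq j$, then $P$ is described by (2)–(4) and the inequalities (5) with $C=\mathcal N$. Otherwise $P\ne Q$ for all large $T$.*

*Proof* Under the condition, an up-run of unit $i$ containing a whole outage of unit $j$ is long enough. Every path of $G$ is then a plan, and Lemma 3 applies.

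Now suppose $L^1>\ell^2$. Put $e=L^2+1$ and $f=e+\ell^2$, and let $T\ge f$. Let $\bar z$ be the average of the following two paths of $G$, in which units are up except where stated:

- unit 1 is down on $[1,e-1]$ and on $[f,T]$, and unit 2 is down on $[e,f-1]$;
- unit 2 is down in period 1 and on $[f,T]$.

The part of $\bar z$ belonging to each unit is an average of feasible schedules: for unit 1, take its two outages separately. Hence $\bar z$ satisfies (1)–(4) and the up-set inequalities.

For any $C$, the restriction of $\bar z$ to $C$ is an average of paths for the fleet $C$ with demand $|C|-1$. Indeed, use the two paths above if $\{1,2\}\subseteq C$, and the single-unit schedules otherwise. By Lemma 3, $\bar z\in Q$.

Suppose $\bar z$ is a convex combination of plans. These plans use only switches occurring in $\bar z$. Each has exactly one of units 1 and 2 down in period 1, and likewise in period $T$. Take such a plan in which unit 2 shuts down at $e$.

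Since $e-2<L^2$, unit 2 is up in period 1. So unit 1 is down in period 1 and starts up at $e$. Since $f-e<L^1$, it then stays up, and unit 2 is down in period $T$. Unit 2 can switch only at $2$, $e$ and $f$, so it is down in both periods $f-1$ and $f$. But the indicator $1-x^2_{f-1}-u^2_f$ of this event vanishes at $\bar z$, a contradiction. □

### 3.2 Two units with $L=\ell+1$

In this case, a path of $G$ fails to be a plan only if the two units swap twice, exactly $\ell$ periods apart.

For $\{i,j\}=\{1,2\}$, let $h^i_t$ indicate that $i$ starts up and $j$ shuts down at time $t$, with $h^i_1=0$. Write $U^i_t=\sum_{s=2}^tu^i_s$ and $t'=\max(1,t-\ell)$. Consider the system

$$0\le h^i_t\le u^i_t,\qquad h^i_t\le w^j_t\qquad(2\le t\le T),\tag{7}$$

$$h^j_t+h^i_{t'}\le1-x^j_{t'}-(U^j_{t-1}-U^j_{t'})\qquad(2\le t\le T),\tag{8}$$

$$h^i_s+h^j_t\ge1-x^j_s-x^i_t+(U^i_t-U^i_{s-1})+(U^j_s-U^j_{t-1})\qquad(1\le s,t\le T,\ |s-t|\le\ell).\tag{9}$$

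**Theorem 4.** *For two identical units with $L=\ell+1$, the polytope $P$ is the projection of (2)–(4), (7)–(9). Moreover $\kappa(P)\le8\ell+4$, and for large $T$ some facet involves periods at least $T-4L$ apart.*

*Proof* Modify $G$ by adding nodes $\mathrm{swap}(i,t)$ of mass $h^i_t$, and subtract this mass from $\mathrm{on}(i,t)$ and $\mathrm{off}(j,t)$. Inequalities (7) say that the masses are nonnegative. The predecessors are now:

- for $\mathrm{on}(j,t)$: "$j$ down", and $\mathrm{off}(j,s)$ and $\mathrm{swap}(i,s)$ with $s\le t-\ell$;
- for $\mathrm{swap}(j,t)$: the same nodes, except $\mathrm{swap}(i,t-\ell)$;
- for $\mathrm{off}(j,t)$: "all up", $\mathrm{on}(i,s)$ with $s<t$, and $\mathrm{on}(j,s)$ with $s<t-\ell$.

The paths from initial nodes are exactly the plans, so we apply Lemma 2.

The predecessor sets increase along the sequence $\mathrm{swap}(j,2),\mathrm{on}(j,2),\mathrm{swap}(j,3),\dots$, so only its prefixes matter. Prefixes ending in an on-node give (2) or its truncations. Those ending in a swap-node give (8).

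For a set of off-nodes, let $s$ and $t$ be the latest times for units $j$ and $i$ respectively, taken equal to 1 if there is none. Raising the smaller time until $|s-t|\le\ell$ adds no predecessor, and neither does including all earlier off-nodes. The predecessors are then "all up", the on-nodes of $i$ before $s$, and the on-nodes of $j$ before $t$. By (6), the condition is (9). This proves the description.

In the unknowns $h^1_t$ and $-h^2_t$, together with a root fixed at 0, inequalities (7)–(9) are difference constraints. They are solvable if and only if their digraph has no negative simple cycle. Thus $P$ is described by (2)–(4) and one inequality per simple cycle.

Each arc length is affine in $(x,u)$, with coefficients in $\{0,\pm1\}$. Apart from (9) with $s=t=1$, which is (4), a variable of period $t$ occurs only on arcs incident to an unknown within $\ell$ periods of $t$. There are at most $2(2\ell+1)$ such unknowns, and each meets at most two arcs of a simple cycle. Hence $\kappa(P)\le8\ell+4$.

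Finally, use slots $0,\dots,2k$ of length $L-1$, with $k\geq2$ as large as possible. Consider the face allowing only the following one-slot outages:

- unit 1 in slots $0,2,4,\dots,2k$;
- unit 2 in slots $0,1,3,\dots,2k-1,2k$.

Two outages conflict if they share a slot, or if they belong to one unit and are at most two slots apart. The conflict graph is a cycle of odd length $2k+3$. So the point giving weight $\frac12$ to each outage lies outside $P$.

Deleting an outage of slot 0, or of slot $2k$, turns this point into an average of two plans. A facet violated by the point must therefore involve a period at most $L$ and a period of the last slot. □

## 4 Facets with exponential coefficients

We construct faces on which every linear equation has coefficients obeying a doubling recurrence. The argument uses the standard correspondence between dynamic programming and path polytopes (see Martin et al 1990).

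### 4.1 A doubling lemma

A *layered model* of a face $\Phi$ of $P$ is a digraph with node layers $S_0,\dots,S_N$ and arcs between consecutive layers. It comes with a binary vector $z(\rho)$ in the $(x,u)$ space for each path $\rho$ starting in $S_0$. We require that:

- the *complete* paths, those ending in $S_N$, give exactly the vertices of $\Phi$;
- extending $\rho$ by an arc changes $z(\rho)$ by a vector that depends only on this arc.

An affine function thus assigns a cost to each node of $S_0$ and to each arc. Fix such a function $c$, and let $F$ be the face of $\Phi$ minimizing it. Call a node or an arc *active* if it lies on a cheapest complete path.

Let $a$ be any affine function constant on $F$. For an active node $s$, put $\pi^a(s)=a(z(\rho))$, where $\rho$ is the part up to $s$ of a cheapest complete path through $s$. Exchanging two such parts gives another cheapest complete path, so $\pi^a(s)$ is well defined. Along an active arc, $\pi^a$ increases by the $a$-cost of the arc.

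**Lemma 4.** *Let each of $\theta(a)$ and $\theta'(a)$ be a sum of at most three differences $\pi^a(s)-\pi^a(s')$. Suppose that $\theta(c)\ne0$, and that $\theta'(a)=2^m\theta(a)$ for all $a$ constant on $F$. Then $\kappa(P)\ge2^m/(6nT)$.*

*Proof* The affine functions constant on $F$ are spanned by the constants and the normals of the facets containing $F$. The map $\theta$ is linear and vanishes on constants. Hence $\theta(a)\ne0$ for some facet normal $a$, which we take with coprime integer entries.

Then $\theta(a)$ is an integer, so $|\theta'(a)|\ge2^m$. There are fewer than $2nT$ coordinates, so $|\theta'(a)|\le6nT\|a\|_\infty$. □

To identify active arcs, we use a *potential* $\pi$ on the nodes. It equals the cost on $S_0$, and each arc $(s,s')$ has nonnegative *slack* $\pi(s)+\mathrm{cost}(s,s')-\pi(s')$. Arcs of slack zero are *tight*. Suppose that

$(*)$ $\pi$ is constant on $S_N$, every node outside $S_0$ has a tight entering arc, and every node outside $S_N$ has a tight leaving arc.

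Then all nodes and all tight arcs are active, and $\pi^c=\pi$.

### 4.2 At least two spare units

**Theorem 5.** *Let $D\le n-2$, and let $M$ be the largest minimum time. If $T\ge(16m+12)M$, then $\kappa(P)\ge2^m/(6nT)$.*

*Proof* Keep $D-1$ units up and $n-D-2$ units down, and use slots of length $M$. The status vector of the three remaining units can then be any nonzero element of $\{0,1\}^3$ in each slot.

*The model.* Take sets $S_0,\dots,S_N\subseteq\{0,1\}^3$, each omitting between one and four points. Take also directions $d_1,\dots,d_N\in\{\pm e_1,\pm e_2,\pm e_3\}$.

Give stage $j$ four slots, labelled by the points outside $S_j$, with repetitions if necessary. In a slot labelled $\omega$, write the status vector as $v+\omega\pmod2$. The demand then says $v\ne\omega$.

By forbidding transitions, we force $v$ to be constant within a stage, and to change by $0$ or $d_j$ on entering stage $j$. This face has a layered model with layers $S_j$, in which $z(\rho)$ keeps $v$ constant after the end of $\rho$.

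The costs induced by affine functions are exactly the following: an affine function of $v$ on $S_0$, cost 0 for staying, and in each step one arbitrary common cost for moving. Adding an affine function of $v$ to all potentials, and adjusting the costs accordingly, changes no slack.

*The block.* Each row below gives a layer and its potential. A dot marks a point outside the layer.

| direction | cost | reference move | 000 | 100 | 010 | 001 | 110 | 101 | 011 | 111 |
|---|---|---|---|---|---|---|---|---|---|---|
| | | | 0 | 0 | 0 | 0 | 1 | · | · | · |
| $+e_3$ | 0 | 000→001 | 0 | 0 | 0 | 0 | 1 | 0 | · | · |
| $+e_2$ | 1 | 100→110 | 0 | · | 0 | · | 1 | 0 | 1 | · |
| $+e_1$ | 1 | 010→110 | 0 | · | · | · | 1 | 0 | 1 | 2 |
| $-e_2$ | −2 | 111→101 | 0 | −1 | · | −1 | · | 0 | · | 2 |

All arcs are tight, except the move 000→010 of the second step, which has slack 1. Every point that appears or disappears does so by a tight move.

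The cube symmetry $\sigma(v)=(1-v_1,v_3,1-v_2)$ maps the first layer onto the last. Under this map,

$$\text{last row}\circ\sigma=2\cdot\text{first row}+(-v_1-v_2+2v_3).\tag{10}$$

The block can therefore be repeated in the new coordinates, with all entries doubled and an affine function added. We chain $m$ blocks in this way.

Before them, place the layer $\{000,100,010,001\}$ with potential 0. A step in direction $+e_2$ of cost 1 leads from it to the first row.

After them, in the current coordinates and scale, take a step in direction $+e_2$ of cost 1 to the layer $\{000,010,001,110\}$. The point 100 leaves by a tight move. The last layer is affinely independent, so its potential extends to an affine function. Subtracting this function from all layers gives $(*)$. There are $4m+3$ stages in total.

*The recurrence.* Let $a$ be constant on $F$. At the start of a block, in its coordinates,

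$$\pi^a=\theta\cdot\text{first row}+\varphi,\qquad\theta=\pi^a(000)+\pi^a(110)-\pi^a(100)-\pi^a(010),$$

for some affine $\varphi$. In each step, the reference move is active and its head is present in both layers. So the $a$-cost of moving equals $\theta$ times the tabulated cost, plus the slope of $\varphi$ in that direction.

Every new point is reached by an active move. Hence $\pi^a=\theta\cdot\text{row}+\varphi$ holds throughout the block. By (10), $\theta$ doubles in each block. Its initial value for $c$ is 1, and Lemma 4 applies. □

### 4.3 One spare unit among at least three

**Theorem 6.** *Consider $n\ge3$ identical units with $D=n-1$ and $L>\ell$. If $T\ge(4m+10)(L-1)$, then $\kappa(P)\ge2^m/(6nT)$.*

*Proof* Keep all units up except three, named $A,B,C$. Put $N=m+2$, use $4N+2$ slots of length $L-1$, and forbid any unit to be down in two consecutive slots.

Record the unit that is down in each slot, writing $O$ if there is none. Since $\ell\le L-1<L\le2(L-1)$, plans correspond to words in which equal letters other than $O$ are at distance at least three. Restrict further to the face with the following letters:

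- $\{A,B,C\}$ in positions $4k+1$ and $4k+2$;
- $\{A,B,O\}$ in positions $4k+3$;
- $\{A,C,O\}$ in positions $4k+4$.

Layer $k$ consists of the six possible pairs in positions $4k+1,4k+2$. The arcs to layer $k+1$ are the admissible words $y_1\dots y_6$ in positions $4k+1,\dots,4k+6$. To define $z(\rho)$, pad the word with $O$'s. Every affine function is then a sum of costs attached to the individual letters and their positions.

Write $[\cdot]$ for an indicator. For the arc leaving layer $k$, put

$$s_k=[y_1y_2=AB],\qquad g_k=[y_1=A]+[y_2=B]+[y_3=O]+[y_4=O]-1.$$

Then $s_{k+1}=[y_5y_6=AB]$, and

$$g_k-2s_k+s_{k+1}=[y_1y_2=AC]+[y_1y_2=CB]+[y_3=O]+[y_4=O]+[y_5y_6=AB]-1.\tag{11}$$

This quantity is nonnegative. Indeed, if neither middle letter is $O$, then $y_3y_4$ is $BA$, $AC$ or $BC$. These force $y_1y_2=AC$, $y_1y_2=CB$ and $y_5y_6=AB$ respectively.

Consider the affine function

$$c=\sum_{k=0}^{N-1}2^{N-1-k}g_k+[\text{letter }4N+1\text{ is }A].$$

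On complete paths, telescoping gives

$$c=2^Ns_0+\sum_{k=0}^{N-1}2^{N-1-k}(g_k-2s_k+s_{k+1})+[\text{the last pair is }AC].$$

So $c\geq0$. Equality holds exactly when the first pair is not $AB$, the last pair is not $AC$, and (11) vanishes on all arcs.

Expression (11) vanishes on the ten admissible words below, to which we attach multipliers.

| word | multiplier | word | multiplier |
|---|---|---|---|
| $AB\,OA\,BC$ | +2 | $CA\,BO\,CA$ | +1 |
| $AB\,OA\,CB$ | −1 | $BA\,OC\,BA$ | −1 |
| $BC\,AO\,CA$ | +1 | $CB\,AC\,BA$ | −1 |
| $CA\,BC\,AB$ | +2 | $AC\,BA\,CB$ | −1 |
| $CA\,BO\,AC$ | −2 | $BC\,AO\,BC$ | 0 |

In this list, each pair is entered from a pair other than $AB$ and leads to a pair other than $AC$. Thus all nodes of layers $1,\dots,N-1$ are active, as are the listed arcs between them. In these layers, define

$$\theta_k(a)=\pi^a(AB)+\pi^a(BC)+\pi^a(CA)-\pi^a(BA)-\pi^a(CB)-\pi^a(AC).$$

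Sum the equations of the listed arcs, weighted by their multipliers. In each position, the multipliers of each letter sum to zero, so the $a$-costs cancel. The initial pairs contribute $\theta_k(a)$ and the final pairs contribute $2\theta_{k+1}(a)$. Hence $\theta_1(a)=2^m\theta_{N-1}(a)$.

Finally, telescoping shows that on layer $k$ the function $\pi^c$ equals $-2^{N-k}s_k$ plus terms depending on single letters. These terms cancel in $\theta_k$. So $\theta_{N-1}(c)=-2$, and Lemma 4 applies. □

### 4.4 Two units with $L\ge\ell+2$

Put $p=L+\ell$ and $\delta=L-\ell\ge2$. Suppose unit 2 begins an outage of length $\ell$ at every time congruent to $b$ modulo $p$. Then unit 1 can begin such an outage exactly at the $\delta+1$ consecutive residues $b+\ell,\dots,b+L$. We restrict unit 1 to selected residues, called *stations*.

**Lemma 5.** *There are stations in cyclic order $X,Y,Z,V,\dots,W$, possibly with $V=W$, such that each of the following* windows *is exactly the set of stations in some arc of $\delta+1$ consecutive residues:*

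$$K_0=\{W,X,Y\},\qquad K_1=\{X,Y,Z\},\qquad K_2=\{Y,Z,V\},$$

*and each pair of consecutive stations from $V$ to $W$.*

*Proof* A run of stations is cut out by such an arc if its ends are at distance at most $\delta$, and the stations flanking it are at distance at least $\delta+2$, measured across the run.

If $\delta\ge2\ell$, take the four stations $0,\ell,2\ell,3\ell$, with $V=W$. All gaps are at least $\ell$. So three consecutive stations span at most $p-2\ell=\delta$, and their flanking distance is $p\ge\delta+2$.

If $\delta<2\ell$, then $\ell\ge2$. Take $X=-1$, $Y=0$, $Z=1$, $V=\delta$, all further multiples of $\delta$ below $2\ell$, and $W=2\ell\equiv-\delta$. The arcs $[-\delta,0]$, $[-1,\delta-1]$ and $[0,\delta]$ give $K_0$, $K_1$ and $K_2$.

Each required pair spans at most $\delta$. If there is only one pair, its flanking distance is $p-2\ge\delta+2$. Otherwise the flanking distance of each pair is a sum of three gaps, one of which equals $\delta$. □

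**Theorem 7.** *Consider two identical units with $D=1$ and $L\ge\ell+2$. If $T\ge(28m+17)(L+\ell)$, then $\kappa(P)\ge2^m/(12T)$.*

*Proof* Put $N=14m+6$, and let $q$ be the number of stations. For $0\le r\le2N$, *round* $r$ is the interval $[(r+2)p,(r+3)p-1]$. A period in a round is a *visit* if its residue is a station. Number the visits $1,2,\dots$ chronologically.

*The face.* Impose equality in the valid inequalities

$$\sum_{s=\max(2,t-\ell+1)}^tw^i_s\le1-x^i_t\qquad(i=1,2,\ 1\le t\le T).$$

Let unit 1 shut down only at visits. Let unit 2 shut down only in $[p,(2N+4)p-1]$, and exactly once in any $p$ consecutive periods of this interval. This last requirement also defines a face, since a unit shuts down at most once in $p$ periods.

All outages now have length $\ell$, and unit 2 is periodic. Allow it one residue for each window of Lemma 5. Its schedule then selects a window, in which all shut-downs of unit 1 must take place.

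Let $\bar w_k$ indicate a shut-down of unit 1 at visit $k$. After such a shut-down, the next one is possible from visit $k+q$ on. For $k\ge q$, the nonnegative affine function

$$y_k=1-\bar w_{k-q+1}-\dots-\bar w_k$$

indicates that the unit *skips* visit $k$: it stays up although its minimum times allow a shut-down.

A *sweep* from station $I$ to a different station $J$ is a run of visits from a visit of $I$ to the next visit of $J$. For $j=1,\dots,N$, we start one sweep in round $2j-1$. We impose $y_k=0$ except at the non-final visits of the sweeps.

Unit 1 then shuts down exactly once in each even round. Between rounds $2j-2$ and $2j$, it either keeps its station or moves forward along the sweep to another station of the selected window. We may also *empty* station $I$, by forbidding a shut-down at the first visit of the sweep.

This face has a layered model. Its nodes are pairs $(K,I)$ with $I$ in window $K$, except for those at a station just emptied. The vector $z(\rho)$ keeps unit 1 at its last station.

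Call a function of the form $\lambda_K+\mu_I$ *trivial*, and call two consecutive stations an *edge*. Since $\bar w_k=\bar w_{k-q}+y_{k-1}-y_k$, the costs induced by affine functions are exactly the following: a trivial function on $S_0$, and arbitrary costs on the edges of each sweep. A move costs the sum over the edges it crosses, in any window. Staying costs 0. Adding a trivial function to all potentials, and adjusting the costs accordingly, changes no slack.

*Three parameters.* For an edge $e=IJ$ in a window $K$, put $\Delta_K(e)=\pi(K,J)-\pi(K,I)$. Only $XY$ and $YZ$ lie in two windows. Let $\Delta(e)$ be the value in $K_1$ for these two edges, and the unique value for the others. Define

$$\beta=\Delta_{K_0}(XY)-\Delta(XY),\qquad\gamma=\Delta_{K_2}(YZ)-\Delta(YZ),\qquad\eta=\sum_e\Delta(e).$$

Adding a trivial function leaves these numbers unchanged. If all three vanish, the differences agree between windows and sum to zero around the circle, so $\pi$ is trivial.

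*Renewing a station.* A *renewal* consists of two sweeps. The first empties a station and the second ends at it.

Each swept edge costs $\Delta(e)$, evaluated before the renewal, plus any surcharge shown in the table below. Nodes at other stations keep their potentials. Each new node receives the potential that makes tight the move from the nearest preceding station of its window in the sweep.

In the table, $K^*$ is the window other than $K_2$ that contains $V$, and $E$ is its last station. If $V=W$, then $K^*=K_0$ and $E=Y$.

| station | requirement | first sweep | second sweep | new $(\beta,\gamma,\eta)$ |
|---|---|---|---|---|
| $X$ | $\beta=0$ | $X$ to $Y$ | $Z$ to $X$ | $(\beta+\eta,\gamma,0)$ |
| $Y$ | $\gamma=0$, $\beta+\eta\le0$ | $Y$ to $W$, surcharge $-\beta-\eta$ on $ZV$ | $V$ to $Y$ | $(0,-\eta,\eta)$ |
| $Z$ | $\eta\le0$ | $Z$ to $X$, surcharge $-\eta$ on $WX$ | $Y$ to $Z$ | $(\beta,0,\gamma+\eta)$ |
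| $V$ | $\beta\ge0\ge\gamma$, $\beta+\gamma+\eta=0$ | $V$ to $Y$, surcharge $\beta$ on $XY$ | $E$ to $V$, surcharge $\beta$ on $XY$ if swept | $(\beta,\gamma,-\beta)$ |

We first check the slacks. A move from the last station of a window around to its first is a *wrap*. The first sweeps for $Y$, $Z$ and $V$ contain wraps in $K_0$, $K_1$ and $K_2$ respectively. Without surcharges, their slacks would be $\beta+\eta$, $\eta$ and $\gamma+\eta$. The surcharges make them zero. The wraps in the second sweeps are tight by definition.

All other moves are tight, with the following possible exceptions:

- for $Y$, moves in $K_2$ across $ZV$ in the first sweep have slack $-\beta-\eta$;
- for $Z$, the move in $K_0$ across $WX$ in the first sweep has slack $-\eta$;
- for $V$, moves in $K_1$ across $XY$ have slack $\beta$, and moves in $K_2$ across $YZ$ in the second sweep have slack $-\gamma$.

These slacks are nonnegative by the requirements. Every node at the emptied station has a tight leaving arc. It is the wrap if the station is last in its window, and a one-edge move otherwise.

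We now derive the last column. The derivation uses only the equations of tight arcs, so it applies to $\pi^a$ as well as to $\pi$. In the second sweep, every edge is crossed by a tight one-edge move. Its cost thus equals the new $\Delta_K$ for each window $K$ in which that move is tight.

- For $X$, the numbers $\gamma$ and $\beta+\eta$ do not involve station $X$. The wrap in $K_1$ gives $\eta=0$.
- For $Y$, the number $\eta$ does not involve $Y$. Edge $XY$ is tight in $K_0$ and $K_1$, so $\beta=0$. The wrap in $K_2$ gives $\gamma+\eta=0$.
- For $Z$, the numbers $\beta$ and $\gamma+\eta$ do not involve $Z$. Edge $YZ$ is tight in $K_1$ and $K_2$, so $\gamma=0$.
- For $V$, the numbers $\beta$ and $\gamma$ do not involve $V$. Edge $YZ$ is tight in $K_1$, and $XY$, if swept, is tight in $K_0$. The wrap in $K^*$ gives $\beta+\eta=0$.

*The recurrence.* Seven renewals form the block

$$(0,\theta,-\theta)\xrightarrow{X}(-\theta,\theta,0)\xrightarrow{Z}(-\theta,0,\theta)\xrightarrow{Y}(0,-\theta,\theta)\xrightarrow{X}(\theta,-\theta,0)$$

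$$\xrightarrow{V}(\theta,-\theta,-\theta)\xrightarrow{Z}(\theta,0,-2\theta)\xrightarrow{Y}(0,2\theta,-2\theta).\tag{12}$$

For $\theta>0$, all requirements hold.

Start with $\pi=0$ and renew $X$, with an extra surcharge 1 on $ZV$ in the second sweep. The only new slack is 1, on the move across $ZV$ in $K_2$, and the parameters become $(1,0,-1)$. Renew $Y$ to reach $(0,1,-1)$. Apply $m$ blocks, and finally renew $Z$ to reach $(0,0,0)$.

This takes $7m+3$ renewals, that is, $N$ sweeps. The final potential is trivial, and subtracting it from all layers gives $(*)$.

For any $a$ constant on $F$, the parameters of $\pi^a$ after the first renewal of $Y$ have the form $(0,\theta(a),-\theta(a))$, and $\theta(c)=1$. By (12), the value of $\gamma$ after the last block is $2^m\theta(a)$. Since $\gamma$ is a sum of two differences of potentials, Lemma 4 applies. □

### 4.5 Proofs of Theorems 1 and 2

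*Proof of Theorem 1* For $D=n-1$, apply Theorem 3. For $D\le n-2$, Theorem 5 gives $\kappa(P)>1$ for large $T$, while $Q$ is defined by inequalities with coefficients in $\{0,\pm1\}$. □

*Proof of Theorem 2* Parts (i) and (ii) follow from Theorems 3 and 4. Theorems 5, 6 and 7 give the lower bound in all remaining cases, and Lemma 1 gives the upper bound. The last assertion follows from Theorem 4 in case (ii) and from Lemma 1 in case (iii). □

## 5 Conclusion

For equal capacities and constant demand, we have found exactly when the interval up-set inequalities complete the MUCP formulation. For identical units outside this range, every complete description in the $(x,u)$ variables needs inequalities that span a constant fraction of the horizon. Except for two units with $L=\ell+1$, it also needs exponentially large coefficients.

These lower bounds concern exact descriptions in the original variables. They do not bound the integrality gap for a particular cost function, and for a fixed fleet the digraph in Lemma 1 gives an extended formulation of size $O(T)$. The corresponding classification for time-varying demands remains open, as does the growth of $\kappa(P)$ for one spare unit with general unequal minimum times.

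## References

Alon N, Vũ VH (1997) Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. Journal of Combinatorial Theory, Series A 79:133–160

Balas E, Pulleyblank W (1983) The perfectly matchable subgraph polytope of a bipartite graph. Networks 13:495–516

Bendotti P, Fouilhoux P, Rottner C (2018) The min-up/min-down unit commitment polytope. Journal of Combinatorial Optimization 36:1024–1058

Elgersma MB, Aardal KI, de Weerdt MM, Morales-España G (2026) Tight formulations for unit commitment with different levels of details, Part I: Models and theoretical insights. arXiv:2607.07421

Gale D (1957) A theorem on flows in networks. Pacific Journal of Mathematics 7:1073–1082

Knueven B, Ostrowski J, Watson JP (2018) Exploiting identical generators in unit commitment. IEEE Transactions on Power Systems 33:4496–4507

Lee J, Leung J, Margot F (2004) Min-up/min-down polytopes. Discrete Optimization 1:77–85

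Martin RK, Rardin RL, Campbell BA (1990) Polyhedral characterization of discrete dynamic programming. Operations Research 38:127–138

Pan K, Guan Y (2017) Convex hulls for the unit commitment polytope. arXiv:1701.08943

Queyranne M, Wolsey LA (2017) Tight MIP formulations for bounded up/down times and interval-dependent start-ups. Mathematical Programming 164:129–155

Rajan D, Takriti S (2005) Minimum up/down polytopes of the unit commitment problem with start-up costs. IBM Research Report RC23628

Tian B, Pan K, Li CL (2026) A polyhedral study on unit commitment with a single type of binary variables. arXiv:2602.22058

Ziegler GM (2000) Lectures on 0/1-polytopes. In: Polytopes: Combinatorics and Computation, Birkhäuser. arXiv:math/9909177
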